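\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\CP}{C_{\mathrm P}}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Jc}{\mathcal J}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Nc}{\mathcal N}
\newcommand{\sv}{\bm s}
\newcommand{\uv}{\bm u}
\newcommand{\vv}{\bm v}
\newcommand{\wv}{\bm w}
\newcommand{\xv}{\bm x}
\newcommand{\yv}{\bm y}
\newcommand{\zv}{\bm z}
\newcommand{\nv}{\bm n}
\newcommand{\rv}{\bm r}
\newcommand{\cv}{{\bm c}}
\newcommand{\hv}{\bm h}
\newcommand{\Hm}{\bm H}
\newcommand{\Id}{\bm I}

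\begin{document}
\title{The Convergence Rate of Diffusion-within-Gibbs Sampling for Arbitrary Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The diffusion-within-Gibbs (DiG) sampler of Zhang, Guo and Eldar separates a noisy linear mixture using one diffusion model per component. Their consistency theorem assumes strictly positive prior densities and gives no rate. We allow arbitrary priors and show that the rate is governed by the Poincar\'e constant $\kappa$ of the posterior law of the noisy components. For $K$ components and a noisy state of dimension $D$, the relaxation time is $O(bK\kappa(D+\log\kappa))$, where $b$ depends only on the sensing operators and noise levels. If at most one operator is the identity, the relaxation time is also at least $\kappa/(4K)$. In that case DiG converges exponentially in $\chi^2$-divergence if and only if $\kappa<\infty$. With several identity operators, the equivalence holds for Lipschitz denoisers and can fail otherwise. The factor $\kappa(D+\log\kappa)$ is optimal for all $D$ and $\kappa$. We also obtain a dimension-free bound with optimal dependence on $K$, and a time-uniform error bound for imperfect diffusion models. The main tool is a sharp comparison between the maximal correlation of a Gaussian channel with arbitrary input and the Poincar\'e constant of its output.
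\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} sensors record several signals at once, according to the model
\begin{equation}\label{eq:model}
\yv=\sum_{k=1}^K\Hm_k\sv_k+\vv .
\end{equation}
Here $\sv_k\in\R^{d_k}$ are unknown components, $\Hm_k\in\R^{m\times d_k}$ are known, and $\vv$ is Gaussian noise. Zhang, Guo and Eldar \cite{ZGE} sample the components one after another, each by a partial run of its own reverse diffusion. Their main theorem states that this DiG sampler converges in total variation to a relaxed posterior, provided that the diffusion models are perfect and every prior has a strictly positive Lebesgue density. It leaves two questions:
\begin{enumerate}
\item What happens for singular priors, such as exactly sparse or low-rank ones?
\item For which problems is the convergence exponential, and at what rate?
\end{enumerate}
A rate must depend on the instance, since posterior sampling with diffusion priors is cryptographically hard in general \cite{Gupta}. Our aim is to identify the quantity on which it depends.

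\subsection{Related Work}

\textit{Split Gibbs samplers} \cite{Vono} alternate a Gaussian step with a denoising step. They were combined with diffusion priors in \cite{Coeurdoux,XuChi,Wu}, and explicit rates are known under log-concavity \cite{VPD}. For linear Gaussian measurements, their relaxation bias can be removed by adjusting the noise covariance \cite{WWD}; see also \cite{Marnissi}.

\textit{Isoperimetric analyses} of the closely related proximal sampler \cite{LST} are the nearest precedents for our work. Chen, Chewi, Salim and Wibisono \cite{CCSW} proved $\chi^2$ contraction when the target satisfies a Poincar\'e inequality; see also \cite{CLY}. Klartag and Ordentlich \cite[Thm.~1.1]{KO} gave the corresponding bound on the maximal correlation of a Gaussian channel, with a converse for log-concave inputs. These bounds involve the \emph{unsmoothed} law, whose Poincar\'e constant is infinite already for two atoms. Extensions assume functional inequalities over an interval of noise levels \cite[Lem.~4.5]{DLSS}, or a suitable mixture decomposition \cite{Qin}. We are not aware of an earlier two-sided bound of this kind for arbitrary inputs.

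\textit{General Gibbs samplers} have been analyzed under log-concavity for the random scan \cite{ALZ}, and under isoperimetry with regular conditionals for both random and systematic scans \cite{GDK}. It is also known that if one scan has a spectral gap, then all do \cite{CLM}. These results do not determine which priors give DiG a gap.

\subsection{Proposed Analysis}

We study DiG through the posterior law of its \emph{noisy} components, which has a smooth positive density whatever the priors are. The contributions are as follows.
\begin{enumerate}
\item We bound the relaxation time of DiG above and below by the Poincar\'e constant $\kappa$ of this law (Theorem~\ref{thm:main}). The upper bound needs no assumption on the priors. Neither does the lower bound, if at most one operator is the identity.
\item For every input to a standard Gaussian channel in $\R^D$, with maximal correlation $\varrho$ and output Poincar\'e constant $\kappa$, we prove $(1-\varrho^2)^{-1}\le C\kappa(D+\log\kappa)$ (Lemma~\ref{lem:channel}). This bound and its consequence for DiG are sharp (Theorem~\ref{thm:sharp}).
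\item We show that DiG is at most $10bK$ times slower than its synchronous counterpart. The order $K$ is attained, while on other instances only DiG has a spectral gap.
\item We bound the effect of uniformly small errors in the diffusion models, for all times.
\end{enumerate}

Section~\ref{sec:pre} recalls the sampler, and Section~\ref{sec:smooth} defines $\kappa$. Section~\ref{sec:comp} states two comparison lemmas. Section~\ref{sec:theory} contains the main results, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\textbf{Notation:} We write $\sv=(\sv_k)_k$, $\sv_{\neg k}=(\sv_j)_{j\ne k}$ and $\uv_\Hc=(\uv_k)_{k\in\Hc}$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is an $L^2$ or operator norm. The vector $\nv$ is standard Gaussian with density $\varphi$. The Poincar\'e constant $\CP(\lambda)\in[0,\infty]$ is the least constant with $\Var_\lambda F\le\CP(\lambda)\int|\nabla F|^2d\lambda$ for all bounded $C^1$ functions $F$. If $\lambda$ has a positive continuous density, the inequality extends to bounded locally Lipschitz $F$. Unless stated otherwise, $c,C>0$ are universal constants that may change between lines.

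\section{Preliminaries on the DiG Sampler}\label{sec:pre}

\subsection{Problem Formulation and Assumptions}

\begin{assumption}[Model]\label{as:model}
The vectors $\sv_k\sim\mu_k$ and $\vv\sim\Nc(\bm0,\sigma^2\Id)$ are independent. Each $\mu_k$ is an arbitrary Borel probability measure.
\end{assumption}

\begin{assumption}[Perfect diffusion models]\label{as:diff}
For each $k$, each $\zv$ and each noise level $\eta$ in use, one can draw from the denoising posterior
$\mu_k^\eta(d\sv_k\mid\zv)\propto e^{-|\zv-\sv_k|^2/(2\eta^2)}\mu_k(d\sv_k)$.
\end{assumption}

Assumption~\ref{as:diff} is what exact reverse diffusion provides \cite[Lem.~1]{ZGE}.

Partition the indices into \emph{relaxed} ones $\Hc$ and \emph{direct} ones $\Jc$, where $\Hm_k=\Id$ for $k\in\Jc$. In \cite{ZGE}, $\Jc$ contains all indices with identity operators; we allow any subset of them. Choose $\eta_k>0$ for $k\in\Hc$ and fix the observation $\yv$. The state is $\xv=(\sv,\uv_\Hc)$, and the relaxed posterior is
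\begin{equation}\label{eq:pi}
\pi(d\xv)\propto\exp\Big(-\frac{|\rv|^2}{2\sigma^2}-\sum_{k\in\Hc}\frac{|\uv_k-\sv_k|^2}{2\eta_k^2}\Big)\prod_k\mu_k(d\sv_k)\,d\uv_\Hc,
\qquad
\rv=\yv-\sum_{k\in\Jc}\sv_k-\sum_{k\in\Hc}\Hm_k\uv_k .
\end{equation}
Its $\sv$-marginal $\pi_{\sv}$ is the limit law in \cite{ZGE}. It is the true posterior when $\Hc=\emptyset$.

\subsection{The Sweep and Its Relaxation Time}

One sweep visits $k=1,\dots,K$ in order.
\begin{itemize}
\item For $k\in\Hc$, it draws $\uv_k$ from its Gaussian conditional under $\pi$, and then $\sv_k\sim\mu_k^{\eta_k}(\cdot\mid\uv_k)$.
\item For $k\in\Jc$, it draws a new $\sv_k$ from $\mu_k^\sigma(\cdot\mid\rv+\sv_k)$. The argument $\rv+\sv_k$ does not depend on the old $\sv_k$.
\end{itemize}
Denote these $L\le2K$ Gibbs updates by $P_1,\dots,P_L$. Each is an orthogonal projection on $L^2(\pi)$. The sweep $P=P_1\cdots P_L$ acts on densities by $P^*=P_L\cdots P_1$. Its \emph{relaxation time} is the least $T\in[1,\infty]$ such that $\|P^*f\|^2\le(1-1/T)\|f\|^2$ for all centered $f$. Equivalently, $T$ is the best constant in
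\begin{equation}\label{eq:chi}
\chi^2(\nu P^N\,\|\,\pi)\le(1-1/T)^N\chi^2(\nu\,\|\,\pi)
\end{equation}
over all $N$ and all $\nu$ with finite divergence. If $f=d\nu/d\pi$ and $M>0$, then $\|f1_{\{f\le M\}}\|^2\le M$. Splitting $f$ at level $M$ therefore gives
\begin{equation}\label{eq:tv}
\TV(\nu P^N,\pi)\le\nu(f>M)+\tfrac12\sqrt M\,e^{-N/(2T)} .
\end{equation}
The operators enter our comparisons through
\[
b=1+\sigma^{-2}\Big\|\sum_{k\in\Hc}\eta_k^2\Hm_k\Hm_k^\top\Big\| .
\]

\section{The Smoothed Posterior}\label{sec:smooth}

The relaxed components already have noisy versions $\uv_k$. We give the direct components noisy versions by sharing $\vv$ equally among them.

If $\Jc$ is empty, first adjoin a constant component $\sv_0=\bm0$ with $\Hm_0=\Id$, and put $\Jc=\{0\}$. This does not change the chain, and the component is not counted in $K$. Let $J=|\Jc|\ge1$, and set $\eta_k=\sigma/\sqrt J$ for $k\in\Jc$. In the coordinates $\wv_k=\uv_k/\eta_k$, define
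\[
\Ac=\Big\{\wv:\ \sum_k\eta_k\Hm_k\wv_k=\yv\Big\},\qquad D=\dim\Ac\le\sum_{k=1}^Kd_k .
\]
We assume $D\ge1$, which excludes only pure denoising. The \emph{smoothed posterior} is the following density on the Euclidean space $\Ac$:
\begin{equation}\label{eq:q}
q(\wv)\propto\prod_k\big(\mu_k*\Nc(\bm0,\eta_k^2\Id)\big)(\eta_k\wv_k),
\qquad \kappa:=\CP(q).
\end{equation}

\begin{lemma}\label{lem:joint}
There is a joint law of $(\sv,\wv)$ under which $(\sv,\uv_\Hc)\sim\pi$, $\wv\sim q$, and the following hold.
\begin{enumerate}
\item Given $\wv$, the $\sv_k$ are independent with laws $\mu_k^{\eta_k}(\cdot\mid\uv_k)$.
\item In orthonormal coordinates on $\Ac$, we have $\wv=\bar\wv+\nv$. Here $\bar\wv$ is the orthogonal projection of $(\sv_k/\eta_k)_k$ onto $\Ac$, and $\nv\in\R^D$ is independent of $\sv$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Take the law proportional to $\exp(-\frac12\sum_k|\wv_k-\sv_k/\eta_k|^2)\prod_k\mu_k(d\sv_k)\,d\wv$, with $d\wv$ Lebesgue measure on $\Ac$. The $\wv$-marginal and 1) are immediate, and 2) is Pythagoras' theorem. On $\Ac$ we have $\sum_{k\in\Jc}(\uv_k-\sv_k)=\rv$. Integrating out $\wv_\Jc$ thus convolves $J$ Gaussians of variance $\sigma^2/J$ and evaluates the result at $\rv$. This gives \eqref{eq:pi}.
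\end{IEEEproof}

By 2), every unit linear function of $\wv$ has variance at least one, so $\kappa\ge1$.

\section{Comparison via a Synchronous Sampler}\label{sec:comp}

The \emph{synchronous sampler} alternates the draws $\wv\mid\sv$ and $\sv\mid\wv$. When every component is relaxed, it is the split Gibbs sampler at fixed noise levels. Let $\tau\in[1,\infty]$ be the least constant such that
\begin{equation}\label{eq:tau}
\Var f(\sv)\le\tau\,\Ec(f),\qquad \Ec(f):=\E\Var(f(\sv)\mid\wv),
\end{equation}
for all square-integrable $f$. Then $1/\tau$ is the spectral gap of the synchronous $\sv$-chain, and $1-1/\tau$ is the squared maximal correlation of $\sv$ and $\wv$. By symmetry of maximal correlation, also $\Var F(\wv)\le\tau\,\E\Var(F(\wv)\mid\sv)$, again with best constant $\tau$.

\subsection{From the Poincar\'e Constant to the Synchronous Sampler}

The next lemma is the core of the paper. It uses only the representation $\wv=\bar\wv+\nv$, and holds for every law of $\bar\wv$.

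\begin{lemma}\label{lem:channel}
We have $\kappa\le\tau\le C\kappa(D+\log\kappa)$.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:channel}.
\end{IEEEproof}

To prove the upper bound, we must turn a function with small $\Ec(f)$ into one with a small gradient. The natural candidate $\E[f\mid\wv]$ can be arbitrarily steep where a distant, heavy part of the mixture begins to dominate. We instead cut the function off just before this interface. Convexity of the log-Laplace transform shows that the discarded layer has little mass, however steep the interface is.

\subsection{From the Synchronous Sampler to DiG}

The following assumption is needed only for lower bounds on $T$.

\begin{assumption}[Direct components]\label{as:lip}
Either $J=1$, in which case we put $\beta=0$, or the MMSE denoiser $\zv\mapsto\int\sv_k\,\mu_k^\eta(d\sv_k\mid\zv)$ is $\beta$-Lipschitz for all $k\in\Jc$ and $\eta\in[\sigma/\sqrt J,\sigma]$.
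\end{assumption}

It holds automatically when at most one operator is the identity, as in the image experiment of \cite{ZGE}. The Jacobian of the denoiser is $\eta^{-2}$ times the covariance of $\mu_k^\eta(\cdot\mid\zv)$. Hence the assumption also holds when each direct prior is log-concave or has bounded support.

\begin{lemma}\label{lem:scan}
Let $\bar T=10bK\tau$, or $\bar T=K\tau$ if $\Hc=\emptyset$. If $f_0,\dots,f_L\in L^2(\pi)$ satisfy $P_jf_j=f_j$ for $j\ge1$, then
\begin{equation}\label{eq:path}
\Var_\pi f_0\le\bar T\sum_{j=1}^L\|f_{j-1}-f_j\|^2 .
\end{equation}
In particular, $T\le\bar T$. Under Assumption~\ref{as:lip}, also $\tau\le4KJ^\beta T$.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:scan}.
\end{IEEEproof}

\section{Theoretical Analysis and Discussion}\label{sec:theory}

\subsection{Convergence Rate of the DiG Sampler}

As in \cite{ZGE}, the sampler may begin with a warm-up, meaning a fixed finite sequence of sweeps with other positive values of $\sigma$ and $\eta_k$.

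\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:model} and~\ref{as:diff}, the following hold for every observation $\yv$.
\begin{enumerate}
\item[(a)] From every initial law, with or without warm-up, DiG converges to $\pi$ in total variation.
\item[(b)] The relaxation time satisfies
\[
T\le C\,bK\,\kappa\,(D+\log\kappa).
\]
If $\kappa<\infty$, there is $\rho<1$ such that, from every starting point $\xv$, the total variation error after $N$ sweeps is at most $C_{\xv}\rho^N$ for some $C_{\xv}<\infty$. This also holds with warm-up.
\item[(c)] Under Assumption~\ref{as:lip},
\[
T\ge\frac{\kappa}{4KJ^\beta}.
\]
If moreover $\kappa=\infty$, then $\sup_\nu\chi^2(\nu P^N\|\pi)/\chi^2(\nu\|\pi)=1$ for every $N$.
\end{enumerate}
Thus, under Assumption~\ref{as:lip}, DiG converges exponentially in $\chi^2$ if and only if $q$ satisfies a Poincar\'e inequality.
\end{theorem}

\begin{IEEEproof}
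See Appendix~\ref{app:main}.
\end{IEEEproof}

Part (a) contains the theorem of \cite{ZGE}, and needs only a change of reference measure in their argument. The substance is in (b) and (c). The dependence of (b) on $D$ and $\kappa$ cannot be improved in any regime.

\begin{theorem}\label{thm:sharp}
Take $K=1$, $\Hm_1=\Id/2$, $\sigma=\eta_1=1$ and $\yv=\bm0$, so that $b=5/4$. For every $D\ge1$ and $\kappa_0\ge1$, there is a prior on $\R^D$ for which
\[
\kappa\le C\kappa_0\qquad\text{and}\qquad 4T\ge\tau\ge c\,\kappa_0(D+\log\kappa_0).
\]
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:sharp}.
\end{IEEEproof}

Theorem~\ref{thm:main} also gives an explicit bound without a warm start. Draw $\sv_k\sim\mu_k$ and $\uv_k\sim\Nc(\sv_k,\eta_k^2\Id)$, independently over $k$. By \eqref{eq:pi}, this initial law $\nu$ has $d\nu/d\pi\le e^{|\rv|^2/(2\sigma^2)}$. If $\nu(|\rv|>R)\le\delta/2$, then \eqref{eq:tv} gives error at most $\delta$ once
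\[
N\ge T\big(R^2/(2\sigma^2)+2\log(1/\delta)\big).
\]

Combined with the covariance matching of Wang, Weare and Dinner \cite{WWD}, the theorem applies to the true posterior, with no restriction on priors or operators.

\begin{corollary}\label{cor:exact}
Choose $\eta_1,\dots,\eta_K$ so that $\bm\Sigma=\sigma^2\Id-\sum_k\eta_k^2\Hm_k\Hm_k^\top\succeq\sigma^2\Id/2$. Run DiG with every component relaxed, data $\bm\Sigma^{-1/2}\yv$, operators $\bm\Sigma^{-1/2}\Hm_k$ and unit noise. Then $\pi_{\sv}$ is the true posterior of \eqref{eq:model}, and the constants of this run satisfy
\[
\kappa/(4K)\le T\le CK\kappa(D+\log\kappa).
\]
\end{corollary}

\begin{IEEEproof}
Integrating out $\uv$ gives a Gaussian likelihood for $\yv$ with covariance $\bm\Sigma+\sum_k\eta_k^2\Hm_k\Hm_k^\top=\sigma^2\Id$. Moreover $J=1$ and $b\le2$.
\end{IEEEproof}

The dimension disappears if the unsmoothed posterior satisfies a Poincar\'e inequality. No smoothness is required.

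\begin{corollary}\label{cor:free}
Let $\eta=\min_{1\le k\le K}\eta_k$. Then $T\le10bK(1+\CP(\pi_{\sv})/\eta^2)$. If $\Hc=\emptyset$, then $T\le K+K^2\CP(\pi_{\sv})/\sigma^2$.
\end{corollary}

\begin{IEEEproof}
For bounded $F$, let $g(\sv)=\E[F(\wv)\mid\sv]$. Lemma~\ref{lem:joint} gives $|\nabla g|^2\le\eta^{-2}|\operatorname{Cov}(F,\nv\mid\sv)|^2\le\eta^{-2}\Var(F\mid\sv)$. The law of total variance yields $\tau\le1+\CP(\pi_{\sv})/\eta^2$, which is the bound of \cite{CCSW,KO}. Now apply Lemma~\ref{lem:scan}.
\end{IEEEproof}

\subsection{Discussion on Imperfect Diffusion Models}

Robustness was examined empirically in \cite{ZGE}. Inequality \eqref{eq:path} gives a guarantee that does not deteriorate with the number of sweeps. Its hypothesis is uniform over inputs, and so is stronger than a small training loss.

\begin{corollary}\label{cor:robust}
Replace each denoising draw by a kernel $\hat\mu_k^\eta$ with $\chi^2(\hat\mu_k^\eta(\cdot|\zv)\,\|\,\mu_k^\eta(\cdot|\zv))\le\varepsilon^2$ for all $\zv$. Let $\hat P$ be the resulting sweep. If $16K\bar T\varepsilon^2\le1$, then for all $N$,
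\[
\chi^2(\nu\hat P^N\|\pi)\le e^{-N/(4\bar T)}\chi^2(\nu\|\pi)+16K\bar T\varepsilon^2 .
\]
\end{corollary}

\begin{IEEEproof}
Let $g_0,\dots,g_L$ be the densities relative to $\pi$ during one sweep. Put $f_0=g_0$, $f_j=P_jg_{j-1}$ and $e_j=g_j-f_j$. Then $P_je_j=0$. Also $\|e_j\|\le\varepsilon\|f_j\|$ at the $K$ denoising steps, and $e_j=0$ at the others.

Set $\Delta=\sum_j\|g_{j-1}-f_j\|^2$ and $E=\sum_j\|e_j\|^2$. Orthogonality gives
\[
\Var g_L=\Var g_0-\Delta+E,\qquad E\le\big((1+\varepsilon^2)^K-1\big)\|g_0\|^2\le2K\varepsilon^2(1+\Var g_0).
\]
By \eqref{eq:path}, $\Var g_0\le2\bar T(\Delta+E)$. Hence $\Var g_L\le(1-1/(4\bar T))\Var g_0+4K\varepsilon^2$, and we iterate.
\end{IEEEproof}

\subsection{Comparison with Synchronous Samplers}

In the experiments of \cite{ZGE}, sequential updates outperform synchronous ones. Neither scheme is always better.

\paragraph*{1) DiG can lose a factor of order $K$}
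Take $K\ge2$ scalar direct components with $\Nc(0,1)$ priors. The posterior precision is $\Id+\sigma^{-2}\bm1\bm1^\top$, the hard instance of Sun and Ye for cyclic coordinate descent \cite{SunYe}. Here $\CP(\pi_{\sv})=1$, so $\tau\le1+K/\sigma^2$.

A sweep moves the centered mean by one Gauss--Seidel iteration \cite{RS}. Substitution shows that $(z^k)_{k=1}^K$ is an eigenvector of this iteration, with eigenvalue $\lambda=z^K$, whenever
\[
1+z+\dots+z^{K-1}+\sigma^2z^{K-1}=0 .
\]
For fixed $K$ and $\sigma\to0$, one root tends to $e^{2\pi i/K}$. Multiplying by $z-1$ gives $\lambda=1-\sigma^2(1-e^{-2\pi i/K})+o(\sigma^2)$. As $\lambda$ is an eigenvalue of $P$ on centered linear functions,
\[
T\ge\frac1{1-|\lambda|^2}\ge(1-o(1))\frac{K^2}{4\pi^2\sigma^2}.
\]
Thus the factor $K$ in $T\le\bar T$, and the factor $K^2$ in Corollary~\ref{cor:free}, are optimal.

\paragraph*{2) DiG can be infinitely faster}
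Take two scalar direct components, with $\sigma=1$ and $y=0$. Let $s_1$ and $-s_2$ have prior weights proportional to $e^{-3a^2/4}$ on $a\in\{0,1!,2!,\dots\}$.

Given $s_2$, the weight of $s_1=a$ is proportional to $\exp(-\frac54(a-0.4|s_2|)^2)$. For $a>0.8|s_2|$, its ratio to the weight of $0$ is at most $e^{-(a-0.8|s_2|)^2}$. Hence $\E[|s_1|\mid s_2]\le0.8|s_2|+C$, and symmetrically for $s_2$. The $s_2$-chain is reversible, has positive transition probabilities, and has geometric drift towards a finite set. It is therefore geometrically ergodic, which for reversible chains implies a spectral gap \cite{RT}. This gap equals $1/T$, so $T<\infty$.

In an arclength coordinate on $\Ac$,
\[
q(t)\propto\Big(\sum_ae^{-3a^2/4-(t/2-a)^2}\Big)^2 .
\]
Let $a=i!$ with $i\to\infty$. On bounded windows around $t=2a$, all terms other than that of $a$ sum to at most $e^{-(1-o(1))a^2}$. So $q(2a+t)/q(2a)\to e^{-t^2/2}$ locally uniformly, and the mass of each window tends to zero. Test the Poincar\'e inequality with the piecewise linear bump that equals $1$ within distance $M\ge1$ of $2a$ and vanishes beyond distance $M+1$. This gives $\kappa\ge ce^{M^2/2}$ for every $M$. Hence $\tau=\kappa=\infty$. In particular, Assumption~\ref{as:lip} cannot be dropped from Theorem~\ref{thm:main}(c).

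\section{Examples}\label{sec:ex}

\subsection{Structured Priors with Exponential Convergence}

Suppose that each $\sv_k$ is the sum of a bounded random vector and an independent one whose law is a finite mixture of log-concave laws, possibly degenerate. This covers Bernoulli--Gaussian and Bernoulli--Laplace priors, empirical distributions, and all laws on bounded sets of low-rank matrices. We claim that $\kappa<\infty$ for all operators, noise levels and observations. Constants in this subsection may depend on the instance.

Let $\theta$ collect the bounded parts and the mixture labels. Then $q$ is a mixture of densities $q_\theta$. Each $q_\theta$ is the normalized restriction to $\Ac$ of a bounded translate of one of finitely many positive log-concave densities. Such densities are continuous and decay exponentially. So the $q_\theta$ have uniformly bounded second moments, and $q_\theta\ge c\lambda$, where $\lambda$ is uniform on a fixed ball in $\Ac$.

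The Poincar\'e constant of a log-concave law is at most a universal multiple of its second moment \cite{Bobkov}. Also $(\E_{q_\theta}F-\E_\lambda F)^2\le c^{-1}\Var_{q_\theta}F$. Therefore
\[
\Var_qF\le\E_\theta\E_{q_\theta}(F-\E_\lambda F)^2\le(1+c^{-1})\,\E_\theta\Var_{q_\theta}F\le C\,\E_q|\nabla F|^2 .
\]

\subsection{Positive Densities without Exponential Convergence}

Let $y=s_1+2s_2+v$ with Cauchy priors, which satisfy the hypothesis of \cite{ZGE}. Then $J=D=1$, and $q(t)$ decays like $|t|^{-4}$. A Poincar\'e inequality forces exponential tails \cite[Sec.~4.4]{BGL}. Hence $\kappa=T=\infty$ for every $y$, $\sigma$ and $\eta_2$.

\section{Conclusion}\label{sec:concl}

The Poincar\'e constant of the smoothed posterior controls the rate of DiG for arbitrary priors, with an optimal overhead $D+\log\kappa$. Its finiteness is also necessary for exponential $\chi^2$ convergence when there is at most one direct component, or when the direct denoisers are Lipschitz. We have not characterized the remaining case, nor treated denoisers that are accurate only on average.

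\appendices

\section{Proof of Lemma~\ref{lem:channel}}\label{app:channel}

The Gaussian Poincar\'e inequality gives $\Var F(\wv)\le\tau\,\E\Var(F\mid\sv)\le\tau\,\E|\nabla F|^2$. So $\kappa\le\tau$.

For the upper bound, assume $\kappa<\infty$, and let $\varepsilon_0\le1/e$ be a small universal constant. We show that
\begin{equation}\label{eq:goal}
24/\tau<\varepsilon\le\varepsilon_0\quad\Longrightarrow\quad1\le C\kappa\varepsilon\big(D+\log(1/\varepsilon)\big).
\end{equation}
For $\varepsilon=c/(\kappa(D+\log\kappa))$, the right side is at most $Cc(3+\log(1/c))$, which is less than $1$ for small $c$. Thus \eqref{eq:goal} forces $\tau\le24/\varepsilon$ for this $\varepsilon$, as required. Now fix $\varepsilon$ as in \eqref{eq:goal}.

\emph{Step 1: a bounded test function.}
We use dyadic truncation, as in \cite{BCLS}. Note that $\Ec(f)=\frac12\E(f(\sv)-f(\sv'))^2$, where $\sv,\sv'$ are conditionally i.i.d.\ given $\wv$. Some $f$ has $\Ec(f)<(\varepsilon/24)\Var f$. Subtract a median and use $\Ec(f_+)+\Ec(f_-)\le\Ec(f)$. This yields $f\ge0$ with
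\[
\PP(f>0)\le\tfrac12,\qquad\Ec(f)<(\varepsilon/24)\,\E f^2 .
\]
For $j\in\mathbb Z$, let $a_j=\PP(f>2^j)$ and $f_j=\min\{(f-2^j)_+,2^j\}$. Put $S=\sum_j4^ja_j$. Then $0<S<\infty$, $\E f^2\le3S$ and $\sum_j\Ec(f_j)\le\Ec(f)$.

Let $\mathcal I=\{j:a_{j+1}>a_j/8\}$. Since
\[
S=\sum_j4^{j+1}a_{j+1}\le4\sum_{j\in\mathcal I}4^ja_j+S/2,
\]
we have $\sum_{j\in\mathcal I}4^ja_j\ge S/8$. So some $j\in\mathcal I$ satisfies $\Ec(f_j)\le\varepsilon4^ja_j$. Set $\Omega=\{f>2^j\}$ and $a=a_j\in(0,\frac12]$, and rename $2^{-j}f_j$ as $f$. Then
\begin{equation}\label{eq:f}
0\le f\le1_\Omega,\qquad\Ec(f)\le\varepsilon a,\qquad\Var f\ge(1-a)\E f^2\ge a/16 .
\end{equation}

\emph{Step 2: splitting the mixture.}
Write $\E_1$ and $\PP_1$ for conditioning on $\Omega$. Under $\PP_1$, the noise $\nv$ is still standard Gaussian and independent of $\sv$. Define
\[
p_1(\zv)=\E_1\varphi(\zv-\bar\wv),\qquad p_0(\zv)=a^{-1}\E[1_{\Omega^c}\varphi(\zv-\bar\wv)],
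\]
so that $q=a(p_0+p_1)$. Let $g(\zv)=\E_1[f\mid\wv=\zv]$ and $\omega=\min\{1,p_0/p_1\}$. Inside expectations, $f$ is evaluated at $\sv$, and functions on $\R^D$ are evaluated at $\wv$.

Decomposing the conditional variance according to $\Omega$ gives
\[
\frac{\Ec(f)}a=\E_1(f-g)^2+\int g^2\frac{p_0p_1}{p_0+p_1}.
\]
Since $p_0p_1/(p_0+p_1)\ge\omega p_1/2$, it follows that
\begin{equation}\label{eq:small}
\E_1(f-g)^2\le\varepsilon,\qquad\E_1[g^2\omega]\le2\varepsilon,\qquad\E_1[f^2\omega]\le6\varepsilon .
\end{equation}

Set $R^2=2D+4\log(1/\varepsilon)\ge4$. Then $\E e^{|\nv|^2/4}=2^{D/2}\le\varepsilon e^{R^2/4}$. Call $\zv$ \emph{regular} if $\E_1[e^{|\nv|^2/4}\mid\wv=\zv]\le e^{R^2/4}$. By Markov's inequality, and because $te^{-t/4}$ decreases for $t\ge4$,
\begin{equation}\label{eq:tails}
\PP_1(\wv\text{ is not regular})\le\varepsilon,\qquad\PP(|\nv|>R)\le\varepsilon,\qquad\E[|\nv|^21_{\{|\nv|>R\}}]\le R^2\varepsilon .
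\end{equation}
Differentiation gives $\nabla g(\zv)=-\E_1[(f-g)\nv\mid\wv=\zv]$. Split this expectation at $|\nv|=R$ and use $|f-g|\le1$. By \eqref{eq:small} and \eqref{eq:tails},
\begin{equation}\label{eq:grad}
\E_1|\nabla g|^2\le4R^2\varepsilon .
\end{equation}

\emph{Step 3: the boundary layer.}
The set $\Gamma=\{p_0\ge p_1\}$ is closed. It is nonempty because $\int p_0\ge\int p_1$. Let $\Lambda=\{\zv:\operatorname{dist}(\zv,\Gamma)\le1/R\}$ and $\hv\sim\Nc(\bm0,R^{-2}\Id)$. We claim that, for regular $\zv\in\Lambda$ and every $\cv$ with $|\zv-\cv|\le R$,
\begin{equation}\label{eq:claim}
\varphi(\zv-\cv)\le C\,\E_{\hv}\big[\varphi(\zv+\hv-\cv)\,\omega(\zv+\hv)\big].
\end{equation}

For $p\in\{p_0,p_1\}$, the function $\log p+|\cdot|^2/2$ is a log-Laplace transform, hence convex. Therefore
\begin{equation}\label{eq:convex}
p(\zv_2)\ge p(\zv_1)\exp\big(\langle\nabla\log p(\zv_1),\zv_2-\zv_1\rangle-|\zv_2-\zv_1|^2/2\big).
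\end{equation}
Choose $\zv'\in\Gamma$ with $|\zv'-\zv|\le1/R$. Regularity and Jensen's inequality give $|\nabla\log p_1(\zv)|=|\E_1[\nv\mid\wv=\zv]|\le R$. By \eqref{eq:convex},
\[
p_0(\zv')\ge p_1(\zv')\ge e^{-2}p_1(\zv).
\]
Regularity and Jensen's inequality also give
\[
\frac{\E_{\hv}p_1(\zv+\hv)}{p_1(\zv)}\le\E_{\hv}\E_1[e^{-\langle\hv,\nv\rangle}\mid\wv=\zv]=\E_1[e^{|\nv|^2/(2R^2)}\mid\wv=\zv]\le e^{1/2}.
\]

The event $\langle\nabla\log p_0(\zv'),\zv+\hv-\zv'\rangle\ge0$ has probability at least $\PP(\Nc(0,1)\ge1)>0.15$, whatever the size of this gradient. By the Markov and Chebyshev inequalities, each of the events
\[
|\hv|\le4,\qquad p_1(\zv+\hv)\le64p_1(\zv),\qquad\langle\hv,\zv-\cv\rangle\le6
\]
fails with probability at most $1/32$. So all four events hold with probability at least $1/20$. On their intersection, $|\zv+\hv-\zv'|\le5$, and \eqref{eq:convex} gives
\[
p_0(\zv+\hv)\ge e^{-25/2}p_0(\zv')\ge e^{-15}p_1(\zv+\hv)/64 .
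\]
On the same event, $\varphi(\zv+\hv-\cv)\ge e^{-14}\varphi(\zv-\cv)$. This proves \eqref{eq:claim}.

Put $\cv=\bar\wv$ in \eqref{eq:claim} and integrate over the admissible $\zv$. On the right, enlarge the domain to $\R^D$ and use translation invariance of Lebesgue measure. Multiply by $f^2$ and apply $\E_1$. The excluded cases contribute at most $2\varepsilon$ by \eqref{eq:tails}. Together with \eqref{eq:small}, this gives
\begin{equation}\label{eq:layer}
\E_1[f^21_\Lambda]\le2\varepsilon+C\,\E_1[f^2\omega]\le C\varepsilon,\qquad\E_1[g^21_\Lambda]\le C\varepsilon .
\end{equation}

\emph{Step 4: the cutoff.}
Let $\psi=\min\{1,R\operatorname{dist}(\cdot,\Gamma)\}$ and $F=\psi g$. Then $F$ is bounded and locally Lipschitz, and $|\nabla\psi|\le R1_\Lambda$ almost everywhere. On $\Gamma$, both $F$ and $\nabla F$ vanish almost everywhere. Off $\Gamma$, we have $q\le2ap_1$ and $p_0=\omega p_1$. By \eqref{eq:grad} and \eqref{eq:layer},
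\[
\int|\nabla F|^2q\le4a\big(\E_1|\nabla g|^2+R^2\E_1[g^21_\Lambda]\big)\le CR^2\varepsilon a .
\]
Convexity gives $(\psi g-f)^2\le(g-f)^2+f^21_\Lambda$. So \eqref{eq:small} and \eqref{eq:layer} yield
\[
\E(F(\wv)-f(\sv))^2=a\,\E_1(\psi g-f)^2+a\int F^2p_0\le C\varepsilon a .
\]
If $\varepsilon_0$ is small, then \eqref{eq:f} implies $\Var_qF\ge a/64$. The Poincar\'e inequality for $F$ now proves \eqref{eq:goal}.

\section{Proof of Lemma~\ref{lem:scan}}\label{app:scan}

\emph{Upper bound.}
Write $e_j=f_{j-1}-f_j$ and $\Delta=\sum_j\|e_j\|^2$. Suppose that $Q_1,\dots,Q_L$ are commuting orthogonal projections on a Hilbert space containing $L^2(\pi)$, with $Q_jf_j=f_j$. Put $U_0=I$ and $U_j=Q_1\cdots Q_j$. Since $(U_{j-1}-U_j)f_j=0$,
\[
(I-U_L)f_0=\sum_j(U_{j-1}-U_j)\sum_{i\le j}e_i=\sum_i(U_{i-1}-U_L)e_i .
\]
Each $U_{i-1}-U_L$ is an orthogonal projection. Hence
\begin{equation}\label{eq:commute}
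\|(I-U_L)f_0\|^2\le L\Delta .
\end{equation}
We apply this twice. Each time, a Gaussian auxiliary variable makes the blocks conditionally independent. This is the Hubbard--Stratonovich device; cf.\ \cite{BB}.

First, let $Q_j=\E[\cdot\mid\wv,\sv_{\neg k}]$ if step $j$ updates $\sv_k$, and $Q_j=I$ otherwise. By Lemma~\ref{lem:joint}, these projections commute and their product is $\E[\cdot\mid\wv]$. Thus $\E\Var(f_0\mid\wv)\le L\Delta$. If $\Hc=\emptyset$, then $L=K$ and \eqref{eq:tau} proves \eqref{eq:path}.

Otherwise, let $\bm G=[\eta_k\Hm_k]_{k\in\Hc}$. Given $\sv$, the vector $\wv_\Hc$ is Gaussian with precision $\bm M=\Id+\sigma^{-2}\bm G^\top\bm G$, and $\Id\preceq\bm M\preceq b\Id$. Introduce
\[
\zv=(b\Id-\bm M)^{1/2}\wv_\Hc+\nv',
\]
with $\nv'$ a fresh standard Gaussian vector. Given $(\sv,\zv)$, the precision of $\wv_\Hc$ is $b\Id$, so its blocks are independent. On $L^2(\sv,\zv,\wv_\Hc)$, take $Q_j=\E[\cdot\mid\sv,\zv,\wv_{\Hc\setminus\{k\}}]$ if step $j$ updates $\uv_k$, and $Q_j=I$ otherwise. Then \eqref{eq:commute} gives $\E\Var(f_0\mid\sv,\zv)\le L\Delta$.

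Given $\sv$, the squared canonical correlations of $\wv_\Hc$ and $\zv$ are $1-\lambda_i(\bm M)/b\le1-1/b$. For jointly Gaussian vectors, the maximal correlation is the largest canonical correlation \cite[Ch.~10]{Janson}. Therefore $\E\Var(f_0\mid\sv)\le bL\Delta$.

Let $g=\E[f_0\mid\sv]$. The triangle inequality gives $\Ec(g)\le(1+\sqrt b)^2L\Delta$. Hence
\[
\Var f_0\le\tau\Ec(g)+bL\Delta\le5b\tau L\Delta,
\]
which proves \eqref{eq:path}. Taking $f_j=P_jf_{j-1}$ gives $\Delta=\|f_0\|^2-\|P^*f_0\|^2$, so $T\le\bar T$.

\emph{Lower bound.}
Let $f=f_0$ be a bounded centered function of $\sv$, and take $f_j=P_jf_{j-1}$. Since $P_je_j=0$,
\[
\Delta\le2\langle f,f-f_L\rangle=2\sum_j\langle f-P_jf,e_j\rangle\le2\sqrt\Delta\Big(\sum_j\|f-P_jf\|^2\Big)^{1/2}.
\]
This is Gao's union bound for projections \cite{Gao}. It gives
\begin{equation}\label{eq:union}
\Var f\le T\Delta\le4T\sum_j\|f-P_jf\|^2=4T\sum_{k=1}^K\E\Var(f\mid\sv_{\neg k},\uv_\Hc).
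\end{equation}
By Lemma~\ref{lem:joint},
\[
\E\Var(f\mid\sv_{\neg k},\uv_\Hc,\uv_k)=\E\Var(f\mid\sv_{\neg k},\wv)\le\Ec(f).
\]
If $k\in\Hc$ or $J=1$, then $\uv_k$ is determined by $\uv_\Hc$. In these cases the $k$-th term of \eqref{eq:union} is at most $\Ec(f)$.

Now let $k\in\Jc$ and $J\ge2$, and condition on $(\sv_{\neg k},\uv_\Hc)$. Then $\sv_k\sim\mu_k^\sigma(\cdot\mid\rv')$, where $\rv'=\rv+\sv_k$ is fixed. Given also $\sv_k$,
\[
\uv_k\sim\Nc\big(\rv'/J+(1-1/J)\sv_k,\ \sigma^2(J-1)J^{-2}\Id\big).
\]
Revealing $\uv_k$ is thus equivalent to observing $t\sv_k+\bm B_t$ up to time $t_*=(J-1)/\sigma^2$, where $\bm B$ is an independent Brownian motion.

We use the variance conservation argument of stochastic localization \cite{CE}. Let a subscript $t$ denote conditioning on the observation up to time $t$, and let $V(t)=\E\Var_tf$. The filtering equation $d\,\E_tf=\langle\operatorname{Cov}_t(f,\sv_k),d\bm W_t\rangle$, with $\bm W$ the innovation Brownian motion, gives
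\[
V'(t)=-\E|\operatorname{Cov}_t(f,\sv_k)|^2 .
\]
The law of $\sv_k$ at time $t\le t_*$ is a denoising posterior at level $(\sigma^{-2}+t)^{-1/2}\in[\sigma/\sqrt J,\sigma]$. By Assumption~\ref{as:lip}, its covariance is at most $\beta(\sigma^{-2}+t)^{-1}\Id$. So $V'\ge-\beta V/(\sigma^{-2}+t)$, and $V(t_*)\ge J^{-\beta}V(0)$.

Every term of \eqref{eq:union} is therefore at most $J^\beta\Ec(f)$. Bounded functions are dense, so $\tau\le4KJ^\beta T$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Both bounds on $T$ follow from Lemmas~\ref{lem:channel} and~\ref{lem:scan}. If $T=\infty$, there are centered unit vectors $f$ with $\Delta=1-\|P^*f\|^2$ arbitrarily small. They satisfy $\|f-(P^*)^Nf\|\le N\sqrt{L\Delta}$. We may take $f$ bounded. The laws $\nu=(1+tf)\pi$, for small $t$, then prove the last assertion of (c).

In the rest of this proof, constants may depend on the instance and the warm-up, but not on the starting point. Write $\pi\propto e^{-V}\bigotimes_j\lambda_j$, where each $\lambda_j$ is a prior or Lebesgue measure. The polynomial $V\ge0$ is quadratic, and is strongly convex in each block separately. Put $[\xv]=1+|\xv|^2$.

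Step $j$ draws its block with density $e^{-V}/Z_j$ relative to $\lambda_j$. Integrating over a fixed ball of positive $\lambda_j$-measure shows $Z_j\ge e^{-C[\xv]}$. A sweep redraws each block once, so $P(\xv,\cdot)$ has a density $f_{\xv}$ relative to $\pi$, with
\begin{equation}\label{eq:dens}
0<f_{\xv}(\xv')\le e^{C([\xv]+[\xv'])}.
\end{equation}
Thus $P$ is $\pi$-invariant, $\pi$-irreducible and aperiodic, and $P(\xv,\cdot)\ll\pi$ for every $\xv$. Such a chain converges in total variation from every point \cite[Thm.~1, Cor.~1]{Tierney}, and hence from every law. This proves (a).

For the remaining assertion of (b), suppose that $\xv'$ differs from $\xv$ only in block $j$. Strong convexity gives $V(\xv')\ge2c|\xv'_j|^2-C[\xv]$. Hence $P_je^{c[\cdot]}(\xv)\le e^{C[\xv]}$. By Jensen's inequality,
\[
P_je^{t[\cdot]}(\xv)\le e^{(C/c)t[\xv]}\qquad(0<t\le c).
\]
The same argument applies to the warm-up steps.

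Let $\xv$ be the state after warm-up, and let $\xv'$ be the next state. Iterating the last bound finitely often gives finite moments $\E e^{t[\xv]}$ and $\E e^{t[\xv']}$, for some $t>0$ independent of the starting point. By \eqref{eq:dens}, the law $\nu$ of $\xv'$ has a density $f$ with
\[
\int f^{1+\alpha}d\pi\le\E f_{\xv}(\xv')^\alpha<\infty,
\]
where $\alpha>0$ is also independent of the starting point. So $\nu(f>M)=O(M^{-\alpha})$. Taking $M=e^{N/(2T)}$ in \eqref{eq:tv} completes the proof.

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

In this instance, $\bar\wv=2\sv_1/\sqrt5$ in orthonormal coordinates, and $\pi_{\sv}\propto e^{-|\sv_1|^2/10}\mu_1$. So every law of $\bar\wv$ with $\E e^{|\bar\wv|^2/8}<\infty$ arises from a prior. Both laws below meet this condition. Since $J=1$, Lemma~\ref{lem:scan} gives $4T\ge\tau$. Let $c_0$ be a sufficiently small universal constant, and $D_0$ a sufficiently large one.

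\emph{Case 1: $D\le D_0$ or $\kappa_0\ge e^{c_0D}$.}
Choose $R\ge1$ with $e^{R^2/2}/R=e^{1/2}\kappa_0$. Then $R^2\ge1+2\log\kappa_0\ge c(D+\log\kappa_0)$. Let $\bar\wv=\pm R\bm e_1$ with equal probabilities, and let $f$ be the sign. Then $\Var f=1$ and
\[
\Ec(f)=e^{-R^2/2}\int_\R\frac{\varphi(z)}{\cosh(Rz)}\,dz\le\frac{Ce^{-R^2/2}}R .
\]
So $\tau\ge c\kappa_0R^2$.

Let $q_1$ be the first marginal of $q$. Muckenhoupt's criterion for symmetric laws \cite[Sec.~4.5]{BGL} states that
\[
\CP(q_1)\le4\sup_{t>0}\int_t^\infty q_1\int_0^t\frac1{q_1}.
\]
Use $q_1(z)\ge\varphi(z-R)/2$ and $\int_t^\infty q_1\le\int_{t-R}^\infty\varphi$. The interval $[0,R]$ contributes at most $Ce^{R^2/2}/R$ to the product, and the interval $[R,t]$ contributes at most $C$. The other coordinates are independent standard Gaussians, so $\kappa\le C\kappa_0$.

\emph{Case 2: $D>D_0$ and $\kappa_0<e^{c_0D}$.}
Put $\varepsilon=1/(\kappa_0D)$. We scatter balls of total mass about $\varepsilon$ in a Gaussian background, and connect them through a heavy outer shell. Each ball is exponentially small, which gains a factor $D$ in the Poincar\'e inequality. The random geometry is in the spirit of Nazarov's sets of large Gaussian perimeter \cite{Nazarov}.

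We need the following standard fact. Let $\gamma$ be Gaussian with covariance at most $2\Id$, and let $0\le\psi\le1$ satisfy $\int\psi\,d\gamma\le e^{-t}$. Then
\begin{equation}\label{eq:lsi}
\int F^2\psi\,d\gamma\le\frac4t\int(F^2+|\nabla F|^2)\,d\gamma .
\end{equation}
Indeed, $\int e^{t\psi}d\gamma\le2$. The entropy inequality bounds $t\int F^2\psi\,d\gamma$ by $\operatorname{Ent}_\gamma F^2+(\log2)\int F^2d\gamma$. The Gaussian log-Sobolev inequality bounds the entropy by $4\int|\nabla F|^2d\gamma$.

\emph{Step 1: one ball.}
Let $p_1$ be the density of $\Nc(\bm0,2\Id)$. For $\cv$ in the shell $\mathcal S=\{5D\le|\cv|^2\le7D\}$, define
\[
p_\cv(\zv)=p_1(\zv)e^{D-|\zv-\cv|^2/4},\qquad B_\cv=\{|\zv-\cv|^2\le4D\}=\{p_\cv\ge p_1\}.
\]
The function $p_\cv$ is a multiple of $\varphi(\cdot-\cv/2)$. A Gaussian integral gives
\[
M(t):=\int(p_\cv/p_1)^tp_1=e^{tD}(1+t)^{-D/2}\exp\Big(-\frac{t|\cv|^2}{4(1+t)}\Big).
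\]
We have $\int_{B_\cv}p_1\le M(\frac12)$. For $\cv\in\mathcal S$, both $M(\frac12)$ and $M(\frac12)/M(1)$ are at most $e^{-D/20}$. Apply \eqref{eq:lsi} with $\gamma=p_1$ and $\psi=1_{B_\cv}$, and then with $\gamma=p_\cv/M(1)$ and $\psi=1_{B_\cv}p_1/p_\cv$. This yields
\begin{equation}\label{eq:trace}
\int_{B_\cv}F^2p_1\le\frac{80}D\int(F^2+|\nabla F|^2)\,p\qquad\text{for }p=p_1\text{ and for }p=p_\cv .
\end{equation}
Let $\|g\|_*=\sup\{\int Fgp_1:\int(F^2+|\nabla F|^2)p_1\le1\}$. This is a Hilbert norm. By Cauchy--Schwarz and \eqref{eq:trace}, $\|1_{B_\cv}\|_*^2\le(80/D)\int_{B_\cv}p_1$.

\emph{Step 2: many balls.}
Let $v$ be the volume of a ball of radius $2\sqrt D$. Let $\mathcal C$ be a Poisson process on $\mathcal S$ with intensity $\varepsilon/v$, and set
\[
p_0=\sum_{\cv\in\mathcal C}p_\cv,\qquad h=\varepsilon^{-1}\sum_{\cv\in\mathcal C}1_{B_\cv}.
\]
We have $0\le\E h\le1$. Moreover $\E\int hp_1=\PP(\zv+\bm\xi\in\mathcal S)$, where $\zv\sim p_1$ and $\bm\xi$ is independent and uniform on the centered ball of radius $2\sqrt D$. This probability tends to $1$ as $D\to\infty$, because $|\zv+\bm\xi|^2/D\to6$ in probability.

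The Poisson variance formula and the identity $\int_{\R^D}\int_{B_\cv}p_1\,d\cv=v$ give
\[
\Var\int hp_1\le\frac{e^{-D/20}}\varepsilon,\qquad\E\|h-\E h\|_*^2\le\frac{80}{\varepsilon D}=80\kappa_0 .
\]
In polar coordinates with radius $2\sqrt D\,e^t$,
\[
\E\int\min(p_0,p_1)\le\varepsilon\Big(1+\int_0^\infty De^{Dt+D(1-e^{2t})}dt\Big)\le2\varepsilon .
\]
Finally, $\E|\mathcal C|\le(7/4)^{D/2}$. For small $c_0$ and large $D_0$, the Markov and Chebyshev inequalities therefore provide a realization with
\begin{equation}\label{eq:real}
\tfrac12\le\int hp_1\le2,\qquad\|h\|_*^2\le C\kappa_0,\qquad\int\min(p_0,p_1)\le10\varepsilon,\qquad|\mathcal C|\le e^D .
\end{equation}
Fix this realization.

\emph{Step 3: the outer shell.}
Let $\bm\theta$ be uniform on the unit sphere. For a large universal constant $A\ge3$, set
\[
p_2(\zv)=e^{-1.46AD}\varphi(\zv)\,\E e^{A\sqrt D\langle\bm\theta,\zv\rangle}.
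\]
This is $e^{(A^2/2-1.46A)D}\ge1$ times the density of $A\sqrt D\bm\theta+\nv$. That density has Poincar\'e constant at most $1+A^2D/(D-1)\le C$, by the spectral gap of the sphere and subadditivity under convolution.

Let $\mathcal O=\{2.2D\le|\zv|^2\le3D\}$. We have $\PP(\theta_1\ge0.99)\ge e^{-C_1D}$ for a constant $C_1$ independent of $A$, and $0.99\sqrt{2.2}>1.468$. So on $\mathcal O$, for $A$ large,
\[
p_2\ge e^{(0.008A-C_1)D}\varphi\ge e^{3D}\varphi\ge p_0 .
\]
On $\{|\zv|^2\le2.1D\}$ we have $p_2\le e^{-0.01AD}\varphi$, since $\sqrt{2.1}<1.45$. The complement of this ball has $p_1$-mass at most $e^{-cD}$. Thus $\int\min(p_1,p_2)\le\varepsilon$ for small $c_0$ and large $D_0$.

Define $q=a(p_0+p_1+p_2)$, where the normalizing factor satisfies $a\le\frac12$. This is the density of $\bar\wv+\nv$, where the law of $\bar\wv$ is a mixture of finitely many atoms, $\Nc(\bm0,\Id)$, and the uniform law on a sphere. The Gaussian part is singular to the other two, so its indicator $f$ is a function of $\bar\wv$. We have $\Var f\ge a/2$ and
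\[
\Ec(f)\le a\int\min(p_1,p_0+p_2)\le11a\varepsilon .
\]
Hence $\tau\ge\kappa_0D/22$.

\emph{Step 4: the Poincar\'e constant.}
Let $F$ be bounded and $C^1$, shifted so that $\int Fp_2=0$. Put $I=\int|\nabla F|^2(p_0+p_1+p_2)$. Step 3 gives $\int F^2p_2\le CI$.

Under $\varphi(\cdot-\cv/2)$, the variable $|\zv|^2$ has mean in $[2.25D,2.75D]$ and variance $O(D)$. So each $p_\cv$ has at least half of its mass in $\mathcal O$. Its Poincar\'e inequality then gives
\[
\int F^2p_\cv\le5\int|\nabla F|^2p_\cv+4\int_{\mathcal O}F^2p_\cv .
\]
Summing over $\mathcal C$ and using $p_0\le p_2$ on $\mathcal O$, we obtain $\int F^2p_0\le CI$.

Finally, let $\bar F=\int Fp_1$. Then $\int(F-\bar F)^2p_1\le2I$. By \eqref{eq:real} and \eqref{eq:trace},
\[
\Big(\int(F-\bar F)hp_1\Big)^2\le3I\|h\|_*^2\le C\kappa_0I,
\qquad
\Big(\int Fhp_1\Big)^2\le\frac2\varepsilon\sum_{\cv\in\mathcal C}\int_{B_\cv}F^2p_1\le C\kappa_0I .
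\]
The two integrals on the left differ by $\bar F\int hp_1$, and $\int hp_1\ge\frac12$. So $\bar F^2\le C\kappa_0I$, and hence $\int F^2p_1\le C\kappa_0I$. Adding the bounds for $p_0$, $p_1$ and $p_2$ gives $\kappa\le C\kappa_0$.

\begin{thebibliography}{99}
\bibitem{ZGE} Y. Zhang, R. Guo, and Y. C. Eldar, ``Bayesian signal component decomposition via diffusion-within-Gibbs sampling,'' arXiv:2602.10792, 2026.
\bibitem{Gupta} S. Gupta, A. Jalal, A. Parulekar, E. Price, and Z. Xun, ``Diffusion posterior sampling is computationally intractable,'' in \emph{Proc. ICML}, 2024.
\bibitem{Vono} M. Vono, N. Dobigeon, and P. Chainais, ``Split-and-augmented Gibbs sampler: Application to large-scale inference problems,'' \emph{IEEE Trans. Signal Process.}, 2019.
\bibitem{Coeurdoux} F. Coeurdoux, N. Dobigeon, and P. Chainais, ``Plug-and-play split Gibbs sampler: Embedding deep generative priors in Bayesian inference,'' \emph{IEEE Trans. Image Process.}, 2024.
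\bibitem{XuChi} X. Xu and Y. Chi, ``Provably robust score-based diffusion posterior sampling for plug-and-play image reconstruction,'' in \emph{Proc. NeurIPS}, 2024.
\bibitem{Wu} Z. Wu \emph{et al.}, ``Principled probabilistic imaging using diffusion models as plug-and-play priors,'' in \emph{Proc. NeurIPS}, 2024.
\bibitem{VPD} M. Vono, D. Paulin, and A. Doucet, ``Efficient MCMC sampling with dimension-free convergence rate using ADMM-type splitting,'' \emph{J. Mach. Learn. Res.}, 2022.
\bibitem{WWD} W. Wang, J. Weare, and A. R. Dinner, ``Composing diffusion priors with explicit physical context via generative Gibbs sampling,'' arXiv:2605.10642, 2026.
\bibitem{Marnissi} Y. Marnissi, E. Chouzenoux, A. Benazza-Benyahia, and J.-C. Pesquet, ``An auxiliary variable method for Markov chain Monte Carlo algorithms in high dimension,'' \emph{Entropy}, 2018.
\bibitem{LST} Y. T. Lee, R. Shen, and K. Tian, ``Structured logconcave sampling with a restricted Gaussian oracle,'' in \emph{Proc. COLT}, 2021.
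\bibitem{CCSW} Y. Chen, S. Chewi, A. Salim, and A. Wibisono, ``Improved analysis for a proximal algorithm for sampling,'' in \emph{Proc. COLT}, 2022.
\bibitem{CLY} H. Chen, S. Liu, and J. Yang, ``Markov chain Monte Carlo with diffusion paths,'' arXiv:2607.11631, 2026.
\bibitem{KO} B. Klartag and O. Ordentlich, ``The strong data processing inequality under the heat flow,'' arXiv:2406.03427, 2024.
\bibitem{DLSS} E. Davies, H. Lee, J. S. Sandhu, and J. Shi, ``Weak Poincar\'e inequalities via approximate stochastic localization: Application to sampling the Sherrington--Kirkpatrick model,'' arXiv:2607.08160, 2026.
\bibitem{Qin} Q. Qin, ``Decomposition bounds for MCMC with mixture targets: Multimodality and heavy-tailedness,'' arXiv:2611.20513, 2026.
\bibitem{ALZ} F. Ascolani, H. Lavenant, and G. Zanella, ``Entropy contraction of the Gibbs sampler under log-concavity,'' arXiv:2410.00858, 2024.
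\bibitem{GDK} A. Goyal, G. Deligiannidis, and N. Kantas, ``Mixing time bounds for the Gibbs sampler under isoperimetry,'' arXiv:2506.22258, 2025.
\bibitem{CLM} I. Chlebicka, K. {\L}atuszy\'nski, and B. Miasojedow, ``Solidarity of Gibbs samplers: The spectral gap,'' arXiv:2304.02109, 2023.
\bibitem{SunYe} R. Sun and Y. Ye, ``Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version,'' \emph{Math. Program.}, 2021.
\bibitem{RS} G. O. Roberts and S. K. Sahu, ``Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler,'' \emph{J. Roy. Statist. Soc. B}, 1997.
\bibitem{RT} G. O. Roberts and R. L. Tweedie, ``Geometric $L^2$ and $L^1$ convergence are equivalent for reversible Markov chains,'' \emph{J. Appl. Probab.}, 2001.
\bibitem{Bobkov} S. G. Bobkov, ``Isoperimetric and analytic inequalities for log-concave probability measures,'' \emph{Ann. Probab.}, 1999.
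\bibitem{BGL} D. Bakry, I. Gentil, and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{BCLS} D. Bakry, T. Coulhon, M. Ledoux, and L. Saloff-Coste, ``Sobolev inequalities in disguise,'' \emph{Indiana Univ. Math. J.}, 1995.
\bibitem{BB} R. Bauerschmidt and T. Bodineau, ``A very simple proof of the LSI for high temperature spin systems,'' \emph{J. Funct. Anal.}, 2019.
\bibitem{Janson} S. Janson, \emph{Gaussian Hilbert Spaces}. Cambridge Univ. Press, 1997.
\bibitem{Gao} J. Gao, ``Quantum union bounds for sequential projective measurements,'' \emph{Phys. Rev. A}, 2015.
\bibitem{CE} Y. Chen and R. Eldan, ``Localization schemes: A framework for proving mixing bounds for Markov chains,'' in \emph{Proc. FOCS}, 2022.
\bibitem{Tierney} L. Tierney, ``Markov chains for exploring posterior distributions,'' \emph{Ann. Statist.}, 1994.
\bibitem{Nazarov} F. Nazarov, ``On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure,'' in \emph{Geometric Aspects of Functional Analysis}. Springer, 2003.
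\end{thebibliography}
\end{document}
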